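# Confidentiality Limits of Keyless Sensor Attack Detection under Additively Homomorphic Encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what a server must learn about a plant if it can detect sensor attacks from additively homomorphic ciphertexts without the secret key. The plant is linear, known, controllable, and initially at rest. It has $m$ inputs and $p$ sensors, and remains observable after any $k$ sensors are removed. Its signals carry bounded noise and are encrypted with plaintext modulus $q$ and a quantization step no larger than the noise bound. We first show that $k$ attacked sensors can be detected without leaking the trajectory if and only if the sensors are redundant over the integers. We then show that, for a full column rank input matrix and almost every output matrix, the optimal distinguishing advantage after $T$ steps is $\min\{1,\sqrt T\,q^{-1-(p-k)/m}\}$, up to powers of $\log q$. The lower bounds are unconditional and use only alarm bits. The matching schemes assume Learning With Errors and exact real arithmetic. We also show that an existing residue-disclosing observer generically reveals its entire state.

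## 1. Introduction

Encrypted control lets an untrusted server run a controller or an observer on homomorphically encrypted signals (Kogiso and Fujita (2015); Kim et al. (2022)). It is natural to ask the same server to watch for attacks. The detectors of Martynova and Zhang (2019) and Alexandru et al. (2022) need help from another party to do so. Alisic et al. (2025) obtained a keyless statistical test on Learning With Errors (LWE) ciphertexts, trading encryption strength for detection power. Jang et al. (2024) modified the encryption so that a residue signal appears in the clear, and Jang et al. (2025) applied this idea to sparse sensor attacks of arbitrary size.

The security guarantee of the last two works is that nothing leaks *beyond the residue*. It does not say whether the state is hidden. Jang et al. (2025) expect the residue to be uninformative, and propose disclosing only a binary alarm as a further step. This leaves open whether keyless detection, additive homomorphism, and confidentiality of the trajectory can hold together at all.

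In this paper, we answer this question for a known, controllable, $k$-redundant observable linear plant that starts at rest. We allow every scheme that is additively homomorphic modulo $q$ at the resolution of the measurement noise. Confidentiality means that trajectories with the same noise and attack cannot be distinguished. The results are as follows.

1. **The exact residue does not protect the state.** For almost every plant, most scale factors, and all but finitely many prime moduli, the residue of Jang et al. (2025) determines the whole observer state (Proposition 1).

2. **Leakage-free detection has an exact characterization.** Under LWE, it is possible if the plant satisfies an integer version of redundant observability. Otherwise, every scheme loses confidentiality after a time that does not depend on its key length (Theorem 1).

3. **The generic leakage rate is $\sqrt T\,q^{-1-(p-k)/m}$.** For a full column rank input matrix and almost every output matrix, no scheme does better, and an LWE based scheme attains this rate, both up to powers of $\log q$ (Theorem 2).

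The lower bounds come from overflow. A very large attack-free trajectory can coincide, modulo $q$, with a sparse attack. The server can add fractions of this trajectory to its ciphertexts and observe where the alarm turns on. The optimal scheme uses overflow deliberately. It masks the signals with a virtual plant trajectory far larger than the modulus, and the detector uses sensor redundancy to undo the wrap-around.

Several ingredients have precedents. Rivest et al. (1978) observed that a homomorphic scheme with public comparisons is broken by binary search. That argument does not apply directly here, because an attack detector accepts all admissible trajectories. Our masks are a form of noise flooding (Asharov et al. (2012)), and sending a masked value with an encryption of the mask is a form of hybrid homomorphic encryption (Naehrig et al. (2011)). Hayati et al. (2022a,b) study randomization for private anomaly detection over the reals, where no overflow occurs. Unwrapping by prediction is used in modulo converters (Ordentlich et al. (2018)). We also use Diophantine transference (Cassels (1957)) and the duality between modules and compact shift spaces (Schmidt (1995)).

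*Notation:* Let $[p]:=\{1,\dots,p\}$ and $\mathbb T:=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ be the infinity-norm. Rounding is $\lceil z\rfloor:=\lfloor z+1/2\rfloor$, and $z \bmod Q\in[-Q/2,Q/2)$. Both act component-wise on real vectors. We write $\langle z\rangle_Q:=\|z\bmod Q\|$ and $\langle z\rangle:=\langle z\rangle_1$. A semicolon stacks vertically, and a subscript $\Lambda\subset[p]$ selects the rows or blocks indexed by $\Lambda$. The delay operator is $d$. Signals vanish at negative times unless stated otherwise. For a polynomial matrix $P(d)$, $|P|$ is the sum of the absolute values of all its coefficients.

## 2. Preliminaries and Problem Setting

### 2.1 The LWE Assumption

Fix a plaintext modulus $q$, a scale factor $\mathsf L\in\mathbb N$, and a random secret key $\mathsf{sk}$ of length $N$. LWE samples are the rows of $[\mathsf A,\ \mathsf A\,\mathsf{sk}+\mathsf e]\bmod \mathsf Lq$, where $\mathsf A$ is uniform and $\mathsf e$ is a small bounded random error. The LWE assumption (Regev (2009)) says that they are hard to distinguish from uniform rows.

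We write $\delta_{\rm LWE}$ for the best advantage in this task, given $(m+p)T$ samples and the running time of the adversary under consideration plus that of the encryptor. This quantity enters only our upper bounds.

### 2.2 Problem Setting

Consider the plant

$$
x(t+1)=Ax(t)+Bu(t),\qquad x(0)=0,\qquad y(t)=Cx(t),\tag{1}
$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$, and public matrices. A signal $[u;y]$ satisfying (1), of any size, is a *trajectory*. The signal to be encrypted is

$$
v(t)=[u(t);y(t)]+w(t)+[0;a(t)],
$$

where $w$ is noise and $a$ is the sensor attack.

Fix $1\le k<p$ and $M>0$, and let $\mathcal P:=\{\Lambda\subset[p]:|\Lambda|=p-k\}$. A *run* is a triple $(u,w,a)$ such that $\|[u(t);x(t)]\|\le M$ and $\|w(t)\|\le1$ for all $t$, and $a_\Lambda\equiv0$ for some $\Lambda\in\mathcal P$. Thus the noise bound is our unit, and the attack may be unbounded.

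**Assumption 1.** The pair $(A,B)$ is controllable, and $(A,C_\Lambda)$ is observable for every $\Lambda\in\mathcal P$.

**Definition 1.** Let $q\ge2$ and $\tau\ge0$ be integers, and let $\epsilon>0$. A *$(q,\epsilon,\tau)$-scheme* consists of a step $s\in(0,1]$ with $Q:=sq>4\epsilon$, a causal randomized encryptor $\mathcal E:v(\cdot)\mapsto\mathbf c(\cdot)$, and a causal, possibly randomized detector $\mathbf c(\cdot)\mapsto D(\cdot)$ that holds no secret and outputs bits. They satisfy the following.

- **(H)** There is a public sample-wise operation $\oplus$, with $\mathbf c\oplus0=\mathbf c$, such that $\mathcal E(v)\oplus(\alpha\bmod q)$ has the same law as $\mathcal E(v+s\alpha)$ for every real signal $v$ and integer signal $\alpha$.
- **(D)** For every run and every $t$, $\Pr[D(t)=1]\le1/4$ if $a\equiv0$, and $\Pr[D(t+\tau)=1]\ge3/4$ if $\langle a(t)\rangle_Q>\epsilon$.

The scheme is *error-free* if the probabilities in (D) are $0$ and $1$.

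Everything sent to the server, including public keys and hints, counts as part of $\mathbf c$. Attacks are measured modulo $Q$ because, by (H), multiples of $Q$ do not affect the ciphertexts.

Property (H) says that an attack injected into a ciphertext is equivalent to the same attack injected into a sensor. It holds for the usual LWE and Paillier encodings, with or without dither, and for the scheme of Jang et al. (2025). It excludes an encryptor that computes the alarm itself and appends it. One-time protocols such as those of Feige et al. (1994) need not satisfy it either.

To measure leakage, let an adversary choose, possibly at random, two runs with the same $w$ and $a$. It receives $\mathbf c(0),\dots,\mathbf c(T-1)$ for one of them and outputs a bit. Its *advantage* is the absolute difference between its probabilities of outputting $1$ in the two cases. Our objective is to find the smallest advantage that a scheme can guarantee.

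Under Assumption 1, fix $K$ such that $(A+BK)^n=0$, and define

$$
\Xi(d):=\sum_{j=1}^n(A+BK)^{j-1}B\,d^j,\qquad P(d):=[I+K\Xi(d);\ C\Xi(d)].
$$

The trajectories are then exactly the signals

$$
[u;y]=P(d)\mu,\qquad\text{where } \mu=u-Kx \text{ is arbitrary.}\tag{2}
$$

## 3. Leakage of Attack Detection over $\mathbb Z_q$

### 3.1 Leakage of the Exact Residue Signal

We recall the residue of Jang et al. (2025). Let $\Phi_i$ map $x$ to the observable canonical coordinates of $(A,C_i)$, and let $\Phi:=[\Phi_1;\cdots;\Phi_p]$. Their observer state $\bar z(t)$ is an integer approximation of $\Phi x(t)/(\mathsf s_1\mathsf s_2)$, where $\mathsf s_1,\mathsf s_2$ are scale factors. The server is given $\bar r=\bar H\bar z\bmod q$, whose blocks are

$$
\lceil\Phi_\Lambda^\dagger/\mathsf s_1\rfloor\,\bar z_\Lambda-\lceil\Phi^\dagger/\mathsf s_1\rfloor\,\bar z,\qquad\Lambda\in\mathcal P,\tag{3}
$$

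where $\dagger$ denotes the Moore–Penrose inverse. Without rounding, (3) vanishes on the image of $\Phi$. Rounding destroys this kernel.

For example, take $n=1$, $C=[1;3]$, $k=1$, and $\mathsf s_1=10^{-j}$ for any $j\ge1$. With $\kappa:=10^{j-1}$,

$$
\bar H=\begin{bmatrix}9\kappa&-3\kappa\\-\kappa&(\kappa-1)/3\end{bmatrix},\qquad\text{so}\qquad \bar r_1+9\bar r_2\equiv-3\bar z_2\pmod q.\tag{4}
$$

Since $\mathsf s_1\mathsf s_2\bar z_2$ is the observer's estimate of $3x$, the server reads off the state, however fine the rounding. This behavior is typical.

**Proposition 1.** For almost every $(A,C)$, the values of $1/\mathsf s_1$ for which $\bar H$ has full column rank have density one in $[1,\infty)$. For each such value and all but finitely many primes $q$, Gaussian elimination recovers $\bar z(t)$ from $\bar r(t)$.

**Proof.** Generically, every $\Phi_i$ is an invertible matrix that depends rationally on $(A,C)$. We first show that the entries of the matrices $\Phi_\Lambda^\dagger$, for $\Lambda\in\mathcal P\cup\{[p]\}$, are linearly independent over $\mathbb Q$ for almost every $(A,C)$. By countability, it suffices to exclude an identity $\sum_\Lambda\operatorname{tr}(\Phi_\Lambda^\dagger Z_\Lambda)\equiv0$, where the $Z_\Lambda$ have integer blocks $Z_{\Lambda,i}$, $i\in\Lambda$, not all zero.

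Replacing $(A,C_i)$ by $(VAV^{-1},\lambda_iC_iV^{-1})$ replaces $\Phi_i$ by $\lambda_i\Phi_iV^{-1}$. Since $V$ is an arbitrary invertible matrix, the identity would give

$$
\sum_\Lambda\Gamma_\Lambda^{-1}\sum_{i\in\Lambda}\lambda_i\Phi_i^\top Z_{\Lambda,i}=0,\qquad\Gamma_\Lambda:=\sum_{j\in\Lambda}\lambda_j^2\Phi_j^\top\Phi_j .
$$

The part that is odd in $\lambda_i$ yields $\sum_{\Lambda\ni i}\Gamma_\Lambda^{-1}\Phi_i^\top Z_{\Lambda,i}=0$. Take $i$ and an inclusion-minimal $\Lambda$ with $Z_{\Lambda,i}\ne0$, and let $\lambda_j\to\infty$ for all $j\notin\Lambda$. Only the nonzero term of $\Lambda$ survives, which is a contradiction.

Now write $\bar H=H/\mathsf s_1+\mathcal H(E)$, where $E=(E_\Lambda)$ collects the rounding errors and $\mathcal H$ is linear. By the Kronecker–Weyl theorem, a line whose direction has rationally independent coordinates is equidistributed on the torus. Hence $E$ is equidistributed in a unit cube as $1/\mathsf s_1$ runs over $[1,\infty)$.

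If $Hz=0$ and $x:=\Phi^\dagger z$, the vectors $\Phi_i^\top(z_i-\Phi_ix)$ sum to zero over every $\Lambda\in\mathcal P$. They are therefore all equal, and so all zero. Thus $\ker H=\operatorname{im}\Phi$ and $\operatorname{rank}H=n(p-1)$. Since $H$ has at least $np$ rows, there is a matrix $Y$ with $n$ independent rows and $YH=0$. The blocks $E_\Lambda\Phi_\Lambda-E_{[p]}\Phi$ of $\mathcal H(E)\Phi$ take arbitrary values as $E$ ranges over all real matrices. So $\det(Y\mathcal H(E)\Phi)$ is a nonzero polynomial in $E$.

Fix $\eta>0$. If this determinant has magnitude at least $\eta$ and $\mathsf s_1$ is small enough, then $\bar H$ is injective. Otherwise, unit null vectors and their error matrices would have a limit $(z,E)$ with $Hz=0$ and $Y\mathcal H(E)z=0$, contradicting the determinant bound. Letting $\eta\to0$ proves the density claim. Finally, $\bar H$ stays injective modulo every prime that does not divide a fixed nonzero maximal minor. ∎

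Proposition 1 is consistent with the guarantee that only the residue leaks. It shows that the residue can contain everything that was meant to be hidden.

### 3.2 Leakage of an Arbitrary Detector

We next identify an obstruction that does not depend on how the detector is built.

**Definition 2.** A *$(q,\tau)$-alias* is a trajectory $[u^*;y^*]$ for which there are $t^*\ge0$, $\Lambda\in\mathcal P$, and $i\notin\Lambda$ such that

$$
\langle[u^*(t);y^*_\Lambda(t)]\rangle\le1/q\quad\text{for }0\le t\le t^*+\tau,\qquad\langle y_i^*(t^*)\rangle\ge1/4.\tag{5}
$$

We set $u^*=Kx^*$ after time $t^*+\tau$, so the alias is at rest from time $W:=t^*+\tau+n+1$ on. We call $W$ its *length* and $S:=\lceil q\max_t\|[u^*(t);x^*(t)]\|/M\rceil$ its *size*.

After scaling by $Q$, an alias is an attack-free trajectory that looks like a sparse attack modulo $Q$.

**Lemma 1.** Suppose that a $(q,\tau)$-alias of length $W$ and size $S$ exists. For every $(q,\epsilon,\tau)$-scheme and $T\ge W$, there is an adversary that chooses attack-free runs, calls the detector at most $T$ times, and has advantage at least

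$$
\frac1{40}\min\Big\{1,\ \frac{\sqrt{\lfloor T/W\rfloor}}{S}\Big\}.\tag{6}
$$

If the scheme is error-free, advantage at least $1-2\exp(-\lfloor T/W\rfloor/(8S^2))$ is also attainable.

**Proof.** *The adversary.* Let $g:=Q[u^*;y^*]/S$. Since $Q\le q$, the input and state of $g$ are bounded by $M$. Use $J:=\min\{\lfloor T/W\rfloor,S^2\}$ consecutive blocks of length $W$. For block $j$, draw $\omega_j\in\{0,\dots,S-1\}$ and $\theta_j\in\{0,1\}$ uniformly and independently, and set

$$
\alpha_j:=\lceil\omega_jg/s\rfloor,\qquad w_j:=\omega_jg-s\alpha_j .
$$

In block $j$, the signal of run 0 is $w_j$, and that of run 1 is $\theta_jg+w_j$. These are attack-free runs with the same noise, which is bounded by $s/2$.

For each $j$, the adversary takes the received ciphertexts, applies $\oplus(\alpha_j\bmod q)$ to block $j$ only, and runs the detector from time zero. Let $D_j$ be the output at time $t^*+\tau$ within block $j$, and let

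$$
X_j:=(2\theta_j-1)(2D_j-1).
$$

In run 0, the bits $\theta_j$ are independent of all detector outputs. So the $X_j$ are independent fair signs.

*The bias in run 1.* Let $h\in[0,1]$ be a function of $X_1,\dots,X_{j-1}$. By causality, $h$ is independent of $(\omega_j,\theta_j)$. By (H), the first $j$ blocks of the modified stream are distributed as an encryption of the earlier blocks followed by $(\omega_j+\theta_j)g$. The modification leaves the earlier ciphertexts unchanged. Hence

$$
\mathbb E[hD_j\mid\omega_j,\theta_j]=\phi(\omega_j+\theta_j),
$$

where $\phi(l)\in[0,\mathbb Eh]$ is the expectation of $h$ times the detector output when block $j$ encrypts $lg$. The average over $\omega_j$ telescopes:

$$
\mathbb E[hX_j]=\frac1S\sum_{l=0}^{S-1}\big(\phi(l+1)-\phi(l)\big)=\frac{\phi(S)-\phi(0)}S.\tag{7}
$$

For $l=0$ the signal comes from an attack-free run, so $\phi(0)\le1/4$.

For $l=S$, (H) allows us to reduce $Sg=Q[u^*;y^*]$ modulo $Q$ without changing the law of the ciphertexts. Up to time $t^*+\tau$, the reduced inputs and outputs in $\Lambda$ are at most $Q/q\le1$, so they count as noise. The other outputs count as an attack, with $\langle a(t^*)\rangle_Q\ge Q/4>\epsilon$. Thus (D) gives $\phi(S)\ge\mathbb Eh-1/4$. It follows that

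$$
\mathbb E[hX_j]\ge\frac{\mathbb Eh-1/2}{S},\qquad\big|\mathbb E[X_j\mid X_1,\dots,X_{j-1}]\big|\le\frac1S,\tag{8}
$$

where the second bound is (7) with $h$ an indicator.

*The test.* Let $\psi$ be the identity saturated at $\pm5\sqrt J$. The adversary outputs $1$ with probability $1/2+\psi(\sum_jX_j)/(10\sqrt J)$.

Take the $X_j$ from run 1, let $X_j'$ be independent fair signs, and put

$$
Z_j:=\sum_{l<j}X_l+\sum_{l>j}X_l',\qquad\chi(z):=\frac{\psi(z+1)-\psi(z-1)}2\in[0,1].
$$

Replacing one sign at a time gives

$$
\mathbb E\,\psi\Big(\sum_jX_j\Big)-\mathbb E\,\psi\Big(\sum_jX_j'\Big)=\sum_j\mathbb E[\chi(Z_j)X_j].
$$

By (8), $Z_j$ is a martingale sum of variance at most $J$ plus a drift of magnitude at most $J/S\le\sqrt J$. Hence $\mathbb EZ_j^2\le4J$. Since $\chi=1$ on $[-4\sqrt J,4\sqrt J]$, Chebyshev's inequality gives $\mathbb E\chi(Z_j)\ge3/4$. Apply (8) with $h=\mathbb E[\chi(Z_j)\mid X_1,\dots,X_{j-1}]$. Each summand is at least $1/(4S)$, so the advantage is at least $\sqrt J/(40S)$.

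For an error-free scheme, $\phi(0)=0$ and $\phi(S)=\mathbb Eh$. By (7), the $X_j$ in run 1 are then independent with mean $1/S$. Use all $J=\lfloor T/W\rfloor$ blocks, compare $\sum_jX_j$ with $J/(2S)$, and apply Hoeffding's inequality. ∎

The adversary never examines a residue. Disclosing only a binary alarm therefore cannot avoid (6), as long as (H) holds.

## 4. Encrypted Attack Detection with Optimal Leakage

### 4.1 Proposed Encryption Scheme

Both constructions below use a secret random mask $b(t)\in\mathbb R^{m+p}$, generated independently of the data and added *before* quantization. With $s=1$, define

$$
\begin{aligned}
c(t)&:=\lceil v(t)+b(t)\rfloor\bmod q,\\
\mathbf c(t)&:=\big[\,\mathsf Lc(t),\ \ \mathsf A(t),\ \ \mathsf A(t)\mathsf{sk}+\mathsf e(t)-\mathsf L\lceil b(t)\rfloor\,\big]\bmod\mathsf Lq .
\end{aligned}\tag{9}
$$

The format with $N+2$ columns follows Jang et al. (2024). Adding $\mathsf L\alpha$ to the first column realizes (H). Multiplication by $[1;-\mathsf{sk};1]$ gives $\mathsf L\bar v+\mathsf e\bmod\mathsf Lq$, where the message $\bar v:=\lceil v+b\rfloor-\lceil b\rfloor$ satisfies $\|\bar v(t)-v(t)\|\le1$. Integer linear combinations can thus be evaluated on ciphertexts as usual.

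The detector reads only the first column, which gives

$$
c\equiv[u;y]+b+e+[0;a]\pmod q,\qquad\|e(t)\|\le3/2,\tag{10}
$$

where $e=[e_u;e_y]$ is the noise plus the rounding error.

Let $\Delta_T$ be the supremum of the total variation distance between the laws of $c(0),\dots,c(T-1)$, over pairs of runs with the same $w$ and $a$. For either run, replacing the LWE samples in (9) by uniform rows changes the adversary's output probability by at most $\delta_{\rm LWE}$. After this replacement, the last $N+1$ columns are uniform and independent of $c$. Therefore

$$
\text{advantage}\le\Delta_T+2\delta_{\rm LWE}.\tag{11}
$$

**Remark 1.** A single encrypted observer recovers the state. A deadbeat observer gives $x(t)=\sum_{j=1}^nF_j[u;y](t-j)$ for some matrices $F_j$, and the server evaluates $\sum_j\lceil F_j/\mathsf s_1\rfloor\mathbf c(t-j)$. If $\langle a\rangle_q\le\epsilon$ on these samples, their messages equal $[u;y]$ modulo $q$ up to $\epsilon+2$. Decryption and rescaling then give $x(t)$ within $(\epsilon+2)\sum_j\|F_j\|+O(\mathsf s_1)$, once $q$ and $\mathsf L$ exceed constants independent of $T$.

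### 4.2 Condition for Leakage-Free Detection

Let $G(d):=\sum_{j\ge1}CA^{j-1}B\,d^j$ be the transfer matrix. For $\Lambda\subset[p]$, define

$$
\mathcal M_\Lambda:=\big\{h(d)\,[I_m;G_\Lambda(d)]\ :\ h\in\mathbb Z[d,d^{-1}]^{1\times(m+|\Lambda|)}\big\}.
$$

This module describes the signals obtainable from $u$ and $y_\Lambda$ by finite filters with integer coefficients.

**Definition 3.** The plant is *integer $k$-redundant* if $\mathcal M_{[p]}/\mathcal M_\Lambda$ is finite for every $\Lambda\in\mathcal P$.

The coefficients of $P$ generate a free additive subgroup of $\mathbb R$. Let $\beta_1,\dots,\beta_f$ be a basis, so that $P=\sum_j\beta_jP^{(j)}$ with integer polynomial matrices $P^{(j)}$. Put $\tilde P:=[P^{(1)},\dots,P^{(f)}]$ and $\beta\otimes\mu:=[\beta_1\mu;\cdots;\beta_f\mu]$.

The $\beta_j$ are rationally independent, and $P=[I;G](I+K\Xi)$ with $I+K\Xi$ invertible as a power series. Hence, for every row $h$ of integer Laurent polynomials,

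$$
P\mu=\tilde P(\beta\otimes\mu),\qquad h[I;G]=0\iff hP=0\iff h\tilde P=0.\tag{12}
$$

**Theorem 1.** Suppose that Assumption 1 holds.

1. If the plant is integer $k$-redundant, there are $\epsilon_0$ and $\tau_0$ such that, for every sufficiently large $q$, there is an error-free $(q,\epsilon_0,\tau_0)$-scheme of the form (9) with $\Delta_T=0$ for all $T$. Every advantage against it is at most $2\delta_{\rm LWE}$.

2. Otherwise, a $(q,\tau)$-alias exists for every $q$ and $\tau$. Consequently, there is a finite $T$, depending only on the plant and $(k,M,q,\tau)$, at which every $(q,\epsilon,\tau)$-scheme admits advantage at least $1/40$ with at most $T$ detector calls.

**Proof of 1.** Let the $\nu(t)$, $t\ge0$, be independent and uniform on $[0,1)^{mf}$, and take $b:=q\tilde P(d)\nu$. By (12),

$$
[u;y]+b=q\tilde P(d)\big(\nu+\beta\otimes\mu/q\big).
$$

Modulo $q$, this depends only on $\nu+\beta\otimes\mu/q$ modulo $1$, which is uniform for every $\mu$. Thus $\Delta_T=0$.

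The delay $d$ is an automorphism of each finite group $\mathcal M_{[p]}/\mathcal M_\Lambda$. So there are $n_1,n_2\in\mathbb N$ such that $n_1G_i$ and $(1-d^{n_2})G_i$ belong to $\mathcal M_\Lambda$ for all $\Lambda\in\mathcal P$ and $i\notin\Lambda$.

Multiply these relations by a common power $d^{\tau_0}$ to make them causal. For each pair $(\Lambda,i)$, we obtain two rows $h\in\mathbb Z[d]^{1\times(m+p)}$ with $h\tilde P=0$. Among the sensors outside $\Lambda$, these rows involve only sensor $i$, with coefficients $n_1d^{\tau_0}$ and $(1-d^{n_2})d^{\tau_0}$, respectively.

Let $\rho:=\frac32\max|h|$ over these rows. The detector turns on permanently as soon as $\langle(hc)(t)\rangle_q>\rho$ for one of them. By (10), $hc\equiv h(e+[0;a])\pmod q$, so there are no false alarms.

Suppose that $a_\Lambda\equiv0$ and there is no alarm through time $t+\tau_0$. Then, for all $i\notin\Lambda$ and $t'\le t$,

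$$
\langle n_1a_i(t')\rangle_q\le2\rho,\qquad\langle a_i(t')-a_i(t'-n_2)\rangle_q\le2\rho .
$$

Let $q>8n_1\rho$. We show by induction that $\langle a_i(t')\rangle_q\le2\rho$, which holds at negative times. The second inequality and the induction hypothesis give $\langle a_i(t')\rangle_q\le4\rho$. Multiplication by $n_1$ then causes no wrap-around, so the first inequality gives $n_1\langle a_i(t')\rangle_q\le2\rho$. This proves (D) with $\epsilon_0=2\rho$.

**Proof of 2.** Take $\Lambda$ with an infinite quotient. Let $\tilde P_{u,\Lambda}$ consist of the rows of $\tilde P$ for the inputs and the sensors in $\Lambda$, and let $\tilde P_i$ be the row for sensor $i$. In the compact group $(\mathbb T^{mf})^{\mathbb Z}$ of two-sided sequences, consider

$$
\mathcal K:=\{\nu:\tilde P_{u,\Lambda}\nu\equiv0\},\qquad\mathcal K_0:=\{\nu:\tilde P\nu\equiv0\}.
$$

These are the annihilators of the row modules of $\tilde P_{u,\Lambda}$ and $\tilde P$. By Pontryagin duality, the character group of $\mathcal K/\mathcal K_0$ is the quotient of the two row modules. By (12), this quotient is isomorphic to $\mathcal M_{[p]}/\mathcal M_\Lambda$. Thus $\mathcal K_0$ has infinite index in the compact group $\mathcal K$, and it contains no neighborhood of zero.

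Let $\eta:=1/(24q|\tilde P|)$ and

$$
\mathcal U:=\{\nu\in\mathcal K:\langle\nu(t)\rangle<\eta\text{ for }-n\le t<0\}.
$$

Since $\mathcal U\not\subset\mathcal K_0$, there are $\nu^0\in\mathcal U$, $i\notin\Lambda$, and $t_0\in\mathbb Z$ with $\alpha:=(\tilde P_i\nu^0)(t_0)\ne0$ in $\mathbb T$. Choose $J\in\mathbb N$ with $\langle J\alpha\rangle\ge1/3$. Such a multiple exists because steps shorter than $1/3$ cannot skip the interval $[1/3,2/3]$. The set

$$
\mathcal V:=\{\nu\in\mathcal U:\langle(\tilde P_i\nu)(t_0)-\alpha\rangle<1/(24J)\}
$$

is open and nonempty, so it has positive Haar measure in $\mathcal K$. The shift preserves this finite measure. By Poincaré recurrence, some $\nu\in\mathcal V$ satisfies $\nu(\cdot+t)\in\mathcal V$ for infinitely many $t>0$. Hence there are times $n\le t_1<\dots<t_J=:t^*$, with gaps at least $n$, such that $\langle(\tilde P_i\nu)(t_j)-\alpha\rangle<1/(24J)$ for all $j$.

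Let $\nu^+$ equal $\nu$ for $t\ge0$ and zero for $t<0$. Since $\deg\tilde P\le n$ and $\nu\in\mathcal U$, the sequence $\tilde P_{u,\Lambda}\nu^+$ is supported on $0\le t<n$ and stays within $1/(24q)$ of zero. Also, $(\tilde P_i\nu^+)(t_j)=(\tilde P_i\nu)(t_j)$. Define

$$
\nu^*:=\sum_{j=1}^Jd^{\,t^*-t_j}\nu^+ .
$$

This sequence vanishes at negative times. The $J$ shifted copies of $\tilde P_{u,\Lambda}\nu^+$ have disjoint supports, so

$$
\langle(\tilde P_{u,\Lambda}\nu^*)(t)\rangle\le\frac1{24q}\quad\text{for all }t,\qquad\langle(\tilde P_i\nu^*)(t^*)\rangle\ge\frac13-\frac1{24}.
$$

By Kronecker's theorem, the line $\{[\beta_1z;\cdots;\beta_fz]:z\in\mathbb R\}$ is dense in $\mathbb T^f$. So we can choose real $\mu(t)$ with $\langle\beta\otimes\mu(t)-\nu^*(t)\rangle<\eta$ for $0\le t\le t^*+\tau$. On this interval, the trajectory $P(d)\mu$ differs from $\tilde P\nu^*$ by at most $1/(24q)$ modulo $1$. It therefore satisfies (5). Lemma 1 with $T=WS^2$ completes the proof. ∎

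Over the reals, redundant observability characterizes the detectability of sparse attacks (Lee et al. (2019)). Theorem 1 gives the additional condition needed for keyless and leakage-free detection. When it fails, no increase of the key length restores confidentiality at a fixed modulus.

### 4.3 Optimal Leakage Rate

We now construct a scheme for every plant satisfying Assumption 1. Its parameter is an integer $U\ge0$, which bounds the number of times the masked input wraps around the modulus.

Let $R:=q(U+1/4)/|P|$. Draw all entries of $\nu(t)\in\mathbb R^m$, $t\ge0$, independently from the density

$$
\varphi(z):=R^{-1}\cos^2\big(\pi z/(2R)\big),\qquad|z|\le R,
$$

and use the mask $b:=P(d)\nu$. Then $[u;y]+b$ is itself a trajectory. Denote its input and state by $u^\circ$ and $x^\circ$.

Choose $L$ such that $A-LC$ is Schur stable, and write $c=[c_u;c_y]$. The detector runs

$$
\begin{aligned}
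\hat x(t+1)&=A\hat x(t)+B\big(c_u(t)+q\hat\zeta(t)\big)+Lr(t),\qquad\hat x(0)=0,\\
r(t)&=c_y(t)-C\hat x(t)\bmod q .
\end{aligned}\tag{13}
$$

At time $t+1$, it looks for $\hat\zeta(t)\in\mathbb Z^m$ with $\|\hat\zeta(t)\|\le U$ and $\|r(t+1)\|\le\rho$. The alarm turns on permanently if there is none, or if $\|r(0)\|>\rho$.

To specify $\rho$, choose gains $L^\Lambda$ that make $A-L^\Lambda C_\Lambda$ Schur stable. Consider the following stable systems, started at zero:

$$
\xi(t+1)=(A-LC)\xi-Be_u-Le_y,\tag{14}
$$

$$
\xi(t+1)=(A-L^\Lambda C_\Lambda)\xi+L^\Lambda(r_\Lambda-e_{y,\Lambda})-Be_u-Lr.\tag{15}
$$

Let $\rho$ bound $\|C\xi+e_y\|$ in (14) for all signals with $\|e(t)\|\le3/2$. Let $\rho'\ge\rho$ bound the same quantity in (15), for all $\Lambda\in\mathcal P$ and all signals with $\|e(t)\|\le3/2$ and $\|r(t)\|\le\rho$. Put $\epsilon_0:=\rho+\rho'$. This number does not depend on $q$, $U$, $M$, or $T$.

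**Proposition 2.** Suppose that Assumption 1 holds, $q>\max\{4\epsilon_0,4M+6\}$, and

$$
\langle C_\Lambda B\zeta\rangle>\epsilon_0/q\quad\text{for all }\Lambda\in\mathcal P\text{ and }\zeta\in\mathbb Z^m\text{ with }0<\|\zeta\|\le2U.\tag{16}
$$

Then (9) and (13) form an error-free $(q,\epsilon_0,0)$-scheme with

$$
\Delta_T\le\frac{\pi(1+\|K\|)M\,|P|\,\sqrt{mT}}{q\,(U+1/4)}.\tag{17}
$$

**Proof.** By (10), $c_u=u^\circ+e_u-q\zeta$ for an integer signal $\zeta$. We have

$$
q\|\zeta(t)\|\le M+q(U+1/4)+3/2+q/2<q(U+1),
$$

so $\|\zeta(t)\|\le U$. The estimation error $\tilde x:=x^\circ-\hat x$ satisfies

$$
\tilde x(t+1)=A\tilde x-Be_u-Lr+qB(\zeta-\hat\zeta),\qquad r\equiv C\tilde x+e_y+a\pmod q.\tag{18}
$$

Let $a_\Lambda\equiv0$. We claim that, as long as there is no alarm, every accepted $\hat\zeta$ equals $\zeta$ and $\tilde x$ follows (15). This holds initially. Suppose that it holds up to time $t$.

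Since $\rho'<q/2$, the equality $r_\Lambda(t)=C_\Lambda\tilde x(t)+e_{y,\Lambda}(t)$ holds without reduction. So $A\tilde x(t)-Be_u(t)-Lr(t)$ is the next state of (15). If $\hat\zeta(t)$ is accepted, the rows $\Lambda$ of the congruence in (18) at time $t+1$ give

$$
q\,\langle C_\Lambda B(\zeta(t)-\hat\zeta(t))\rangle\le\rho+\rho'=\epsilon_0 .
$$

By (16), $\hat\zeta(t)=\zeta(t)$, which proves the claim.

If there is no alarm at time $t$, the claim and (18) give $\langle a(t)\rangle_q\le\rho+\rho'$. If $a\equiv0$, then $r=C\tilde x+e_y$ in all rows, so $\tilde x$ follows (14). The true $\zeta(t)$ is then always acceptable, and no alarm occurs.

It remains to prove (17). By (2), $c=\lceil P(d)(\mu+\nu)+w+[0;a]\rfloor\bmod q$. For fixed $w$ and $a$, this is a fixed causal function of $\mu+\nu$. Since $\|(\sqrt\varphi)'\|_{L^2}=\pi/(2R)$, translating $\varphi$ by $z$ moves $\sqrt\varphi$ by at most $\pi|z|/(2R)$ in $L^2$. The square of this Hellinger distance is subadditive over independent coordinates, and the distance bounds total variation. Each of the $mT$ coordinates of $\mu$ differs between two runs by at most $2(1+\|K\|)M$. This gives (17). ∎

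For $U=0$, condition (16) is vacuous. Every plant satisfying Assumption 1 thus has a scheme with $\Delta_T=O(\sqrt T/q)$, whose detector is one ordinary observer with a $p$-dimensional residue. By comparison, Jang et al. (2025) run $n\binom pk$ encrypted observers. For $U>0$, the search in (13) is an integer feasibility problem in $m+p$ variables, and it requires no enumeration of sensor subsets.

How large $U$ can be is a Diophantine question. We use the condition

$$
c_0:=\inf_{\zeta\in\mathbb Z^m\setminus\{0\}}\ \|\zeta\|^m\log^{p+1}(2+\|\zeta\|)\prod_{i=1}^p\langle C_iB\zeta\rangle>0.\tag{19}
$$

**Lemma 2.** If $B$ has full column rank, (19) holds for almost every $C$.

**Proof.** The map $C\mapsto CB$ is linear and onto, and (19) depends only on $CB$ modulo $1$. So we may take $CB$ uniform on $\mathbb T^{p\times m}$. For $\zeta\ne0$, the vector $CB\zeta$ is then uniform on $\mathbb T^p$. The product in (19) is almost surely nonzero, and it is below a small $\eta$ with probability $O(\eta\log^{p-1}(1/\eta))$.

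For $\eta=\|\zeta\|^{-m}\log^{-p-1}(2+\|\zeta\|)$, these probabilities are summable over $\zeta$, because $\sum_{j\ge1}j^{-1}\log^{-2}(2+j)<\infty$. The Borel–Cantelli lemma completes the proof. ∎

The following theorem shows that, for these plants, the proposed scheme is optimal up to logarithmic factors.

**Theorem 2.** Suppose that Assumption 1 and (19) hold. Fix $\tau\ge0$, and let

$$
\gamma:=1+\frac{p-k}m,\qquad\sigma:=(p+2)^2 .
$$

For all sufficiently large $q$ and all $T\ge n+\tau+2$, the following hold.

1. For every $\epsilon$, every $(q,\epsilon,\tau)$-scheme admits an adversary that makes at most $T$ detector calls and has advantage at least
$$
\frac1{40}\min\Big\{1,\ \frac{\sqrt T}{q^{\gamma}\log^{\sigma}q}\Big\}.
$$

2. For a suitable $U$, (9) and (13) form an error-free $(q,\epsilon_0,0)$-scheme against which every advantage is at most
$$
\frac{\sqrt T\,\log^\sigma q}{q^\gamma}+2\delta_{\rm LWE}.
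$$

**Proof.** Put $\ell:=\log^{p+2}q$. For the first claim, we construct a short alias of nearly minimal size.

Fix $\Lambda\in\mathcal P$. Let $\eta_i:=1/(q\ell)$ for $i\in\Lambda$ and $\eta_i:=1/(4\ell)$ otherwise, and let $\bar\zeta:=(\prod_i\eta_i)^{-1/m}$. Consider

$$
\mathcal L:=\{[\zeta;CB\zeta-j]:\zeta\in\mathbb Z^m,\ j\in\mathbb Z^p\},\qquad\mathcal B:=[-\bar\zeta,\bar\zeta]^m\times\prod_i[-\eta_i,\eta_i].
$$

The lattice $\mathcal L$ has covolume $1$, and the box $\mathcal B$ has volume $2^{m+p}$. Let $\lambda_j$ be the smallest dilation factor for which the box contains $j$ linearly independent lattice points. Minkowski's second theorem gives $\lambda_1\cdots\lambda_{m+p}\le1$, and in particular $\lambda_1\le1$.

A nonzero lattice point in $\lambda_1\mathcal B$ has $\zeta\ne0$, since all $\eta_i<1$. Applying (19) to it gives $c_0\le\lambda_1^{m+p}\log^{p+1}(2+\bar\zeta)$. Hence

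$$
\lambda_{m+p}\le\lambda_1^{-(m+p)}\le\log^{p+1}(2+\bar\zeta)/c_0=O(\log^{p+1}q).
$$

Expand any point of $\mathbb R^{m+p}$ in $m+p$ independent lattice vectors from $\lambda_{m+p}\mathcal B$, and round the coefficients. The point differs from the resulting lattice point by an element of $\frac{m+p}2\lambda_{m+p}\mathcal B$, which is contained in $\ell\mathcal B$ for large $q$. Consequently, for every $z\in\mathbb R^p$ there is $\zeta\in\mathbb Z^m$ with

$$
\|\zeta\|\le\ell\bar\zeta,\qquad\langle C_iB\zeta-z_i\rangle\le\begin{cases}1/q,&i\in\Lambda,\\1/4,&i\notin\Lambda.\end{cases}\tag{20}
$$

For $t=0,\dots,\tau$, choose the integer input $u^*(t)$ by (20), using

$$
z_i=-C_iAx^*(t)\ \text{ for }i\in\Lambda,\qquad z_i=\tfrac12-C_iAx^*(t)\ \text{ for }i\notin\Lambda,
$$

and set $u^*(\tau+1)=0$. This gives an alias with $t^*=1$ and length $W=n+\tau+2$. Since $W$ does not depend on $q$, its size is

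$$
S=O(q\ell\bar\zeta)=O(q^\gamma\ell^{p+1}).
$$

Lemma 1 now proves the first claim, because $\lfloor T/W\rfloor\ge T/(2W)$ and $\sqrt{2W}\,S\le q^\gamma\log^\sigma q$ for large $q$.

For the second claim, take $U:=\lfloor q^{(p-k)/m}/\ell\rfloor$. If (16) failed, (19) would give

$$
c_0\le(2U)^m\log^{p+1}(2+2U)\,(\epsilon_0/q)^{p-k}=O(\ell^{-m}\log^{p+1}q),
$$

which is false for large $q$. So Proposition 2 applies and gives $\Delta_T=O(\sqrt T\,\ell\,q^{-\gamma})$. The claim follows from (11). ∎

Because its alarm stays on, the scheme in the second claim also meets every delay $\tau$ and every tolerance $\epsilon\in[\epsilon_0,q/4)$. The two bounds therefore concern the same class of schemes. Apart from the LWE term, the smallest modulus that keeps the advantage below $2^{-\lambda}$ for $T$ steps satisfies, for large $\lambda$,

$$
\log_2q=\frac{m}{m+p-k}\Big(\lambda+\frac12\log_2T\Big)+O\big(\log(\lambda+\log T)\big).
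$$

The leading factor is the number of inputs divided by the number of channels guaranteed to be uncorrupted.

**Remark 2.** The constructions assume the exact model (1), exact real arithmetic, and masks that remain secret from the server. They do not hide the noise or the attack, so anything the server can infer from these signals is unprotected. This includes model mismatch absorbed into $w$. As in Jang et al. (2025), attacks act on the sensors or on the message column, and the data-independent columns of (9) are assumed to arrive intact. The lower bounds remain valid if unknown initial states are also allowed, but the constructions are proved only for a plant that starts at rest.

## 5. Examples

Two classes of plants satisfying Assumption 1 are integer $k$-redundant. If every sensor is replicated $k+1$ times, all quotients in Definition 3 are trivial. If $A$, $B$, and $C$ are integer matrices, observability over $\mathbb Q$ shows that each quotient is annihilated by some $n_1\in\mathbb N$. By the Cayley–Hamilton theorem, it is also annihilated by $\det(d^{-1}I-A)$. It is thus a finitely generated module over a finite ring, and so it is finite.

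Now take $x(t+1)=u(t)$ with $n=m=1$, $p=2$, and $k=1$. Assumption 1 holds whenever both sensor gains are nonzero, but the achievable confidentiality depends on the gains.

- For $C=[1;3]$, Theorem 1 gives a scheme with $\Delta_T=0$. On the same plant, the residue (4) reveals the state.
- For $C=[1;1/2]$, the unit impulse is an alias of size $\lceil q/M\rceil$. Lemma 1 and Proposition 2 with $U=0$ show that the optimal advantage has order $\min\{1,\sqrt T/q\}$, apart from the LWE term.
- For almost every $C$, Theorem 2 gives the order $\min\{1,\sqrt T/q^2\}$, up to powers of $\log q$ and the LWE term.

All channels share one quantization step, so the units of the channels are part of the plant data. For the dimensions $(m,p,k)=(1,5,2)$ simulated by Jang et al. (2025), the generic exponent is $\gamma=4$, although we do not claim (19) for their particular plant. With a modulus as large as theirs, the generic unavoidable leakage is very small. The disclosure in Proposition 1 comes from releasing the exact rounded residue, and the masks of Section 4 avoid it.

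## 6. Conclusion

We have studied keyless detection of sparse sensor attacks under additively homomorphic encryption, for known linear plants that start at rest and satisfy Assumption 1. Under LWE, leakage-free detection is possible exactly when the plant is integer $k$-redundant. For a full column rank input matrix and almost every output matrix, the optimal advantage grows as $\sqrt T\,q^{-1-(p-k)/m}$, up to logarithmic factors, even if only an alarm bit is disclosed. It remains open to find the exact rate for every non-generic plant, and to attain the optimal exponent while also hiding an unknown initial state.
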